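# Targeted Influence Maximization When Users Do Not Log In Independently

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Targeted influence maximization looks for $k$ users whose cascade brings the most people to an event before a deadline $\alpha$. In the login model for this problem, a user can be influenced only while online, and different users log in independently. We ask what can be guaranteed when each user, taken alone, obeys the model exactly, but the dependence between users is unknown and may be adapted to the seeds and the live edges. The answer is governed by the *horizon* $\rho$, the number of steps for which one user's logins can be forecast from the history of the network.

For $\rho=0$, synchronized logins are the worst case on every network, and dependence speeds up a long cascade by at most the tight factor $e/(e-1)$. A large horizon costs a logarithmic factor. If $\rho\le\alpha$, and all login probabilities $\lambda$ are bounded away from 1 with $\lambda\rho\to\infty$, each user delays the worst-case cascade by $(1+o(1))\ln(\lambda\rho)/\ln\frac1{1-\lambda}$ steps, although the mean wait is $1/\lambda$.

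We obtain a $(1-1/e-O(\varepsilon))$-approximation for the max–min seed selection problem in expected time $O(k(|V|+|E|)\log^2|V|/\varepsilon^2)$. It keeps the deadline when $\rho=0$. It extends the deadline by a factor $1+O(\varepsilon)$ in the large-horizon regime above, and to $O(\alpha+\rho\log(1/\varepsilon))$ on arbitrary instances.

## 1. INTRODUCTION

Influence maximization [10] selects a few users who can start a large cascade. Song, Hsu and Lee [15] formulated a targeted version for event organizers. A user counts only if the news arrives before the event, and counts more if the user lives near the venue. Time enters through the login model of [4]. At each step, user $v$ is online with probability $\lambda_v$, and only online users can be influenced.

This model takes the logins of different users to be independent. Targeting by location makes that assumption hard to defend, since people who live near one venue share a time zone, working hours and weather. An organizer can estimate each $\lambda_v$, but is unlikely to know the joint law of all logins.

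The joint law matters. Suppose a user $a$ has edges to two groups of 100 relays, each with login probability $1/100$. Each group has its own audience of 100 users who are always online, and each relay has edges to its whole audience. All edges transmit, only audience members live near the venue, the deadline is 2, and we may choose one seed. A relay brings 100 registrations. With independent logins, $a$ brings $200(1-0.99^{100})\approx127$ and is the best choice. If the relays all log in at the same moments, $a$ brings 2. No individual login record distinguishes the two situations.

We therefore ask: *if the login model is correct for every user separately, how many registrations can be guaranteed, and by which seeds?* We allow the logins to depend on each other, on the seeds and on which edges transmit. We classify login processes by their horizon $\rho$ and prove the following.

- **Logins that cannot be forecast ($\rho=0$).** One process, in which all users follow a common clock, is the worst for every network, seed set, venue and deadline. Conversely, independent logins do at least as well as any such process run at $1-1/e$ of its speed (Theorem 1).
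- **Frequent users.** Suppose every user logs in many times within $\min(\rho,\alpha)$ steps, with login probability bounded away from 1. Then the worst case is asymptotically a cascade with fixed delays, in which the news reaches each user at the start of an absence of nearly maximal length. This slowdown can be forced on all paths at once with probability one, while every user's logins remain exactly i.i.d. (Theorem 2).
- **Arbitrary instances.** A mixture of the two models describes the worst case up to a change of deadline from $\alpha$ to $O(\alpha+\rho\log(1/\varepsilon))$ and a factor $1-\varepsilon$ in value (Theorem 3).

Each description yields a $(1-1/e-O(\varepsilon))$-approximation with the corresponding change of deadline (Theorem 4).

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 contains the method and its analysis. Section 5 gives extremal networks, and Section 6 concludes.

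## 2. RELATED WORK

Kempe et al. [10] analyzed influence maximization through live edges and submodularity. Chen, Lu and Zhang [4] added deadlines and random delays. Song et al. [15] added location and estimated the spread with weighted reverse reachable trees, whose branches are combined as independent events. We use their objective but none of their analysis.

Our sampling stage follows the reverse sampling method of Borgs et al. [2] and Tang et al. [16]. Recent work removes the factor $k$ from its running time for ordinary cascades [14, 17]. These algorithms need the diffusion law to be known. Our contribution is to determine which law to sample when it is not.

He and Kempe [6] study uncertainty about models and their parameters. The closest work to ours is by Chen, Padmanabhan, Lim and Natarajan [3]. They fix the marginal probabilities of the edges, express the worst joint law through shortest paths, and obtain a $(1-1/e)$-approximation. Their model has no time. In ours, each marginal is an entire stochastic process, and logins matter only because there is a deadline. Karsai et al. [9] observed that bursty activity slows spreading. The slowdown proved here needs no burstiness in any individual user. We know of no earlier worst-case characterization or approximation guarantee for login processes with unknown dependence.

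Several of our tools have precedents. Lemma 1 is a sequential form of the percolation comparisons of McDiarmid [12] and Kuulasmaa [11]. The one-step inequality behind $e/(e-1)$ is the correlation gap for coverage functions [1]. Lemma 3 is a finite relative of extra head schemes [8]. Our barriers are moving versions of the random level cut in [3], and we repair their marginals with a shifting argument in the style of [7].

## 3. PRELIMINARIES

Let $G=(V,E)$ be a directed network with $n\ge2$ nodes and $m$ edges. The *live graph* $g$ keeps each edge $\langle u,v\rangle$ independently with probability $p(u,v)$. We write $\Gamma(A)$ for the out-neighbors of a set $A$ in $g$. User $v$ has a login probability $\lambda_v\in(0,1]$. Once influenced, $v$ registers with probability $f_v=f(\gamma,l_v)$, which depends on the venue $\gamma$ and the user's location $l_v$. We assume $F=\sum_v f_v>0$.

A *login process* is a sequence $L=(L_1,L_2,\dots)$ of random subsets of $V$, jointly distributed with $g$. A seed set $S$ produces the cascade
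$$I_0=S,\qquad I_t=I_{t-1}\cup\big(L_t\cap\Gamma(I_{t-1})\big).$$
The expected number of registrations by an integer deadline $\alpha$ is $\Phi_L(S,\alpha)=\mathbb E\sum_{v\in I_\alpha}f_v$. When all logins are independent, of each other and of $g$, this is the objective of [15], and we call it $\Phi_{\rm ind}$. The *history* at time $t$ is $(g,L_1,\dots,L_t)$.

**DEFINITION 1 (HORIZON).** *A login process has horizon $\rho\in\{0,1,\dots,\infty\}$ if, for every user $v$:*

*(a) the indicators $\mathbf 1[v\in L_s]$, $s\ge1$, are i.i.d. Bernoulli$(\lambda_v)$, and their sequence is independent of $g$;*

*(b) for every $t$, the sequence of these indicators with $s>t+\rho$ is independent of the history at time $t$.*

**DEFINITION 2 (ROBUST TARGETED INFLUENCE MAXIMIZATION).** *Let $\underline\Phi_\rho(S,\alpha)$ be the infimum of $\Phi_L(S,\alpha)$ over all processes of horizon $\rho$. Find a set $S$ of $k$ users that maximizes $\underline\Phi_\rho(S,\alpha)$.*

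Horizon 0 says that $v\in L_t$ has conditional probability $\lambda_v$ given the history at time $t-1$. It allows any dependence among simultaneous logins. If $\rho\ge\alpha$, only (a) matters, because the first $\alpha$ steps can be continued with independent logins. Hence $\underline\Phi_\rho(S,\alpha)=\underline\Phi_\alpha(S,\alpha)$ for $\rho\ge\alpha$.

We will build processes in *epochs* of $\rho$ steps. Suppose that, given $g$ and all earlier epochs, each user's logins in the next epoch are i.i.d. Bernoulli$(\lambda_v)$. Then the process has horizon $\rho$, since every step after $t+\rho$ lies in a later epoch than $t$.

Given node weights $w$, the weight of a path is the total weight of its nodes other than the first. We write $d_w(A,v)$ for the least weight of a path in $g$ from $A$ to $v$. Finally, let $\mu_v=-\ln(1-\lambda_v)$, so that $\mu_v\ge\lambda_v$.

## 4. PROPOSED METHOD

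An infimum of submodular functions need not be submodular, and it offers no distribution to sample. We replace it by an explicit diffusion model.

**DEFINITION 3 (PROXY).** *In a proxy, each user is either* timed, *with a delay $\omega_v>0$, or* clocked, *with a threshold $q_v\in(0,1]$. Let $U_1,U_2,\dots$ be i.i.d. uniform on $[0,1]$, independent of $g$ and shared by all users. Seeds are influenced at time 0. Suppose the earliest live in-neighbor of a non-seed $v$ is influenced at time $y$. If $v$ is timed, it is influenced at time $y+\omega_v$. If $v$ is clocked, it is influenced at the first integer $t>y$ with $U_t\le q_v$. We write $\Psi(S,x)$ for the expected number of registrations by time $x$.*

**Algorithm 1: Robust-Target**

1. Choose a proxy and a time $x$ according to Theorem 1, 2 or 3.
2. Generate reverse reachable (RR) sets of the proxy until some node lies in $c=\lceil\log_2(2n^2)\rceil$ of them. Let $N_0$ be the number generated.
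3. Generate $\theta=\lceil72(N_0/c)\,\varepsilon^{-2}\ln(4n^{k+1})\rceil$ fresh RR sets.
4. Return $k$ nodes chosen by greedy maximum coverage on the fresh sets.

Sections 4.1–4.4 establish the three proxies. Sections 4.5 and 4.6 analyze the sampling.

### 4.1 Logins That Cannot Be Forecast

News moves at most one hop per step. Once all other steps are fixed, a given step therefore matters only through whether it offers at least one useful hop.

To state this precisely, we *run* a sequence $X_1,\dots,X_N\subseteq V\times V$ from $S$ as follows. At step $t$, we add every $v$ for which some $(u,v)\in X_t$ has $u$ present after step $t-1$.

**LEMMA 1.** *Let $X_1,\dots,X_N$ be random subsets of $V\times V$, and let $Y_1,\dots,Y_N$ be independent random subsets of $V\times V$. Suppose that for every $t$ and every $B\subseteq V\times V$, almost surely,*
$$\Pr[X_t\cap B\ne\emptyset\mid X_1,\dots,X_{t-1}]\ \ge\ \Pr[Y_t\cap B\ne\emptyset].$$
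*Then every node $r$ is at least as likely to be reached by running $X$ as by running $Y$. If the hypothesis is reversed, so is the conclusion.*

PROOF. Take $Y$ independent of $X$, and let $H_t=(X_1,\dots,X_t,Y_{t+1},\dots,Y_N)$. To compare $H_t$ with $H_{t-1}$, condition on $X_1,\dots,X_{t-1}$ and $Y_{t+1},\dots,Y_N$. This fixes the set $A$ present after step $t-1$. It also fixes the set $C$ of nodes from which the steps after $t$ reach $r$.

If $A$ meets $C$, both sequences reach $r$. Otherwise, $r$ is reached exactly when the $t$-th set meets $A\times C$, and the hypothesis applies. Chaining the comparisons from $H_0=Y$ to $H_N=X$ proves both statements. □

The *synchronized* process is $L_t=\{v:U_t\le\lambda_v\}$. It has horizon 0, and its cascade is the proxy in which every user is clocked with $q_v=\lambda_v$.

**THEOREM 1.** *For this proxy, $\underline\Phi_0(S,\alpha)=\Psi(S,\alpha)$ for all $S$ and $\alpha$. Moreover, every process $L$ of horizon 0 satisfies*
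$$\mathbb E_T\,\Phi_L(S,T)\le\Phi_{\rm ind}(S,\alpha),\qquad\text{where }T\sim\mathrm{Binomial}(\alpha,1-1/e).$$

PROOF. Condition on $g$, and identify a login set with the set of live edges entering it. It meets a set of pairs $B$ exactly when it contains a head of a live edge in $B$. Let $D$ be the set of these heads, which we may assume nonempty, and let $y=\sum_{v\in D}\lambda_v$. Horizon 0 gives
$$\max_{v\in D}\lambda_v\ \le\ \Pr[L_t\cap D\ne\emptyset\mid\text{history at time }t-1]\ \le\ \min(1,y).$$
The left side is the corresponding probability for synchronized logins. Lemma 1, summed over targets $r$ with weights $f_r$, proves the first claim.

For the second claim, slow $L$ down. At each step, independently with probability $1-1/e$, use the next unused set of $L$. Otherwise use the empty set. The slowed process has value $\mathbb E_T\Phi_L(S,T)$. Its conditional probability of meeting $D$ is at most
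$$(1-1/e)\min(1,y)\le1-e^{-y}\le1-\prod_{v\in D}(1-\lambda_v).$$
The right side is the probability for independent logins, so the reversed form of Lemma 1 applies. □

By a Chernoff bound, independent logins achieve $(1-\varepsilon)\Phi_L(S,\alpha)$ by time $\frac e{e-1}\alpha+O\big(\sqrt{\alpha\ln(1/\varepsilon)}+\ln(1/\varepsilon)\big)$.

### 4.2 Placing Long Absences

With a positive horizon, the long absences that each user has anyway can be aligned with the arrival of the news. This subsection develops the tools for doing so.

Fix a user and drop the subscript. Let $P$ be the law of an i.i.d. Bernoulli$(\lambda)$ login sequence indexed by $\mathbb Z$. Define the *wait* and the *longest wait* by
$$W(t)=\min\{s\ge1:\text{the user logs in at }t+s\},\qquad M(b)=\max_{0\le t<b}W(t).$$

**LEMMA 2.** *If $\lambda<1$, then for real $y\ge0$ and integers $b,w\ge1$,*
$$\mathbb E\,(M(b)-y)_+\le(1+\lambda b)\,e^{-\mu(y-1)}/\mu,\tag{1}$$
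$$\Pr[M(b)<w]\le\exp\big(-(b/w)\,e^{-\mu(w-1)}\big).\tag{2}$$

PROOF. The maximum is attained at $t=0$ or at a login time. A union bound gives $\Pr[M(b)>y]\le(1+\lambda b)e^{-\mu\lfloor y\rfloor}$, and integration gives (1). The events $W(jw)\ge w$ with $0\le jw<b$ are independent. There are at least $b/w$ of them, each of probability $e^{-\mu(w-1)}$, which gives (2). □

The next lemma places an absence at a prescribed time, provided that time is sufficiently random. Inequalities between measures are meant to hold on every event.

**LEMMA 3.** *Let $\sigma=\Pr[M(b)\ge w]>0$. There are probability laws $Q_t$, $t\in\mathbb Z$, such that $W(t)\ge w$ almost surely under $Q_t$, and for every finite interval $D$ of integers,*
$$\sum_{t\in D}Q_t\le\frac{|D|+b}{\sigma}\,P.$$

PROOF. Let $\mathcal E_{s,t}$ be the event that $t$ is the first time in the block $\{s,\dots,s+b-1\}$ with $W(t)\ge w$. Set
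$$Q_t(\cdot)=\frac1\sigma\sum_{s=t-b+1}^{t}P(\,\cdot\cap\mathcal E_{s,t}).$$
By stationarity, its total mass is $\sigma^{-1}\sum_{j=0}^{b-1}P(\mathcal E_{0,j})=1$. Fewer than $|D|+b$ blocks meet $D$. For each block the events $\mathcal E_{s,t}$ are disjoint, so it contributes at most $P/\sigma$ to the sum. □

Now fix positive integer weights $w_v$ and a set $A$. Write $d(v)=d_w(A,v)$. For $v\notin A$ with $d(v)<\infty$, let $a(v)=d(v)-w_v$. This is the least value of $d$ among the live in-neighbors of $v$.

**LEMMA 4 (BARRIER).** *Let $\varphi$ be nondecreasing with $\varphi(0)\le0$. Suppose that no $v\notin A$ with $d(v)<\infty$ logs in at a step $t\in[1,\rho]$ satisfying $\varphi(a(v))<t<\varphi(d(v))$. Then every $v$ influenced from $A$ by step $t\le\rho$ has $\varphi(d(v))\le t$.*

PROOF. The claim holds at $t=0$. If $u$ influences $v$ at step $t$, induction gives $\varphi(a(v))\le\varphi(d(u))<t$. Since $v$ logs in at $t$, we must have $t\ge\varphi(d(v))$. □

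For bounds in the other direction, we use the following *crossing rule*. Suppose the first node of a live path is influenced by time $t_0$. For each later node $v$, let $M_v$ be its longest wait starting in $[t_0,t_0+b)$. If $\sum M_v\le b$, the whole path is influenced by time $t_0+\sum M_v$. This follows by induction along the path and needs no independence.

### 4.3 Frequent Users

**THEOREM 2.** *For every $\varepsilon\in(0,1/4)$ there is a $\Lambda$, with $\ln\Lambda=O(\varepsilon^{-1}\ln\varepsilon^{-1})$, such that the following holds. Let $\bar\rho=\min(\rho,\alpha)\ge1$, and suppose $\Lambda/\bar\rho\le\lambda_v\le1-\varepsilon$ for all $v$. Let every user be timed with*
$$\omega_v=\ln(\lambda_v\bar\rho)/\mu_v .$$
*Then for every $S$,*
$$(1-\varepsilon)\,\Psi(S,(1-\varepsilon)\alpha)\ \le\ \underline\Phi_\rho(S,\alpha)\ \le\ \Psi(S,(1+\varepsilon)\alpha).$$

Note that $\Lambda$ does not depend on the size of the network.

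PROOF. We may assume $\rho\le\alpha$. Put $\eta=\varepsilon/16$, $K=\lceil1/\eta\rceil$ and $z_v=\lambda_v\rho$. Choose $\Lambda$ so that every $z\ge\Lambda$ satisfies
$$z\ge\frac{2K}\eta,\qquad 2(1+\ln z)\le\eta z,\qquad\frac{\eta z^\eta}{4K(1+\ln z)}\ge\ln(2K),\qquad z^\eta\ge\frac3{\varepsilon\eta^3}.\tag{3}$$
Since $1+\ln z\le(2/\eta)z^{\eta/2}$, a $\Lambda$ of the stated size suffices. We then have
$$1+\omega_v\le\rho(1+\ln z_v)/z_v\le\eta\rho/2.$$

*Upper bound.* Let
$$w_v=\lceil(1-\eta)\omega_v\rceil,\qquad h=\max_vw_v,\qquad b=\lfloor\eta\rho/(2K)\rfloor,\qquad\beta=2Kb.$$
Then $h\le\eta\rho$, $\beta\le\eta\rho$ and $b\ge\eta\rho/(4K)$. Also $e^{-\mu_v(w_v-1)}\ge z_v^{\eta-1}$. By (2) and (3),
$$\sigma_v=\Pr[M_v(b)\ge w_v]\ge1-\frac1{2K}.$$

We construct one epoch, given $g$ and the set $A$ influenced at its start. Its steps are numbered $1,\dots,\rho$. Draw $J$ uniformly from $\{0,\dots,K-1\}$ and, independently, $\xi$ uniformly from $\{0,\dots,\beta-1\}$. Call an integer $y\ge0$ *skipped* if $\lfloor y/h\rfloor$ is congruent to $J$ or $J+1$ modulo $K$. Define
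$$\varphi(x)=\#\{y\in\mathbb Z:0\le y<x,\ y\text{ not skipped}\}-\xi .$$

Users in $A$, and users unreachable from $A$, receive the law $P$. Any other user $v$ is *free* if $\lfloor a(v)/h\rfloor\equiv J\pmod K$, which has probability $1/K$. If $v$ is not free, we draw its logins from the law $Q_{\varphi(a(v))}$ of Lemma 3.

For fixed $J$, the index $\varphi(a(v))$ is uniform on $\beta$ consecutive integers. Hence the non-free cases contribute to the law of $v$ a measure $\nu$ of mass $1-1/K$, with
$$\nu\le\Big(1-\frac1K\Big)\frac{\beta+b}{\beta\sigma_v}P\le\Big(1-\frac1K\Big)\frac{1+1/(2K)}{1-1/(2K)}P\le P.$$
When $v$ is free, we draw its logins from the probability law $K(P-\nu)$. The overall law of $v$ is then exactly $P$. We keep steps $1,\dots,\rho$ of every sequence. Repeating the construction in each epoch gives a process of horizon $\rho$.

The hypothesis of Lemma 4 holds almost surely. For a non-free user, the placed absence suffices, because $\varphi(d(v))\le\varphi(a(v))+w_v$. For a free user, every integer in $[a(v),d(v))$ is skipped. Then $\varphi(a(v))=\varphi(d(v))$, and nothing is required.

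Since $\varphi(x)\ge(1-2/K)x-2h-\beta$, any user influenced by step $s\le\rho$ satisfies
$$s\ge(1-3\eta)\,d_\omega(A,v)-3\eta\rho .$$
It follows that $d_\omega(A,v)\le s+8\eta\rho=s+\varepsilon\rho/2$. At most $2\alpha/\rho$ epochs begin before the deadline. Thus, almost surely, every $v\in I_\alpha$ has $d_\omega(S,v)\le(1+\varepsilon)\alpha$, which proves the upper bound.

*Lower bound.* Take any process of horizon $\rho$ and condition on $g$. Fix a shortest path from $S$ to a node $r$ with $d_\omega(S,r)\le(1-\varepsilon)\alpha$. It suffices to show that $r\in I_\alpha$ with probability at least $1-\varepsilon$.

Put $\omega'_v=(1+\eta)\omega_v\le\eta\rho$ and $b'=\lceil\rho/\eta\rceil$. Using (1), (3), $e^{\mu_v}\le1/\varepsilon$ and $1/\mu_v\le\omega'_v$, we get
$$\mathbb E\,(M_v(b')-\omega'_v)_+\le\frac{3z_v}\eta\cdot\frac1\varepsilon\cdot z_v^{-1-\eta}\,\omega'_v\le\eta^2\omega'_v.\tag{4}$$

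Alternate *work periods* of $b'$ steps with *pauses* of $\rho$ steps, starting with work and truncating at $\alpha$. There are at most $2\alpha/\rho$ work periods, of total length at least $(1-\eta)\alpha$.

Consider a work period with steps $t_0+1,\dots,t_0+s$. Take the furthest path node influenced by the end of the previous work period, or by time 0 for the first period. After it, take the longest stretch of the path whose $\omega'$-weight is at most $s$. Let $Z=\sum(M_v-\omega'_v)_+$ over this stretch, where $M_v$ is the longest wait of $v$ starting in $[t_0,t_0+b')$.

The stretch is determined before the pause. By Definition 1, each $M_v$ therefore keeps its unconditional law given the stretch, and (4) gives $\mathbb EZ\le\eta^2s$. By the crossing rule, every prefix of the stretch with $\omega'$-weight at most $s-Z$ is influenced by the end of the period. So either $r$ is reached, or the cascade advances along the path by $\omega'$-weight at least $s-Z-\eta\rho$.

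If $r\notin I_\alpha$, summing over the work periods gives
$$(1+\eta)(1-\varepsilon)\alpha\ge(1-\eta)\alpha-\sum Z-2\eta\alpha .$$
Then $\sum Z\ge(\varepsilon-4\eta)\alpha=12\eta\alpha$. Since $\mathbb E\sum Z\le\eta^2\alpha$, this has probability at most $\eta/12\le\varepsilon$. □

### 4.4 Arbitrary Login Probabilities

Let $1\le\rho<\infty$. Call $v$ *rare* if $\lambda_v\rho\le1/2$, and *regular* otherwise. We use the following mixed proxy.

- A rare user is clocked with $q_v=1-(1-\lambda_v)^\rho\le1/2$.
- A regular user is timed with $\omega_v=w_v/(38\rho)$, where $\ell_v=1+\ln(2\lambda_v\rho)$ and $w_v=1+\lfloor\ell_v/(2\mu_v)\rfloor$. If $\lambda_v=1$, then $w_v=1$.

**LEMMA 5.** *Every regular user satisfies $w_v\le\rho+1$, $\Pr[M_v(\rho)\ge w_v]\ge1/6$ and $\mathbb EM_v(100\rho)\le11w_v$.*

PROOF. The case $\lambda=1$ is immediate. Otherwise let $z=\lambda\rho>1/2$. The first claim follows from $1\le\ell\le2z$ and $\mu\ge\lambda$.

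Next, $w\le(1+\ell/2)/\lambda\le e^{\ell/2}/\lambda$ and $e^{-\mu(w-1)}\ge e^{-\ell/2}$. Therefore $(\rho/w)e^{-\mu(w-1)}\ge ze^{-\ell}=1/(2e)$. The second claim follows from (2), as $1-e^{-1/(2e)}>1/6$.

Finally, apply (1) with $y=1+\ln(1+100z)/\mu$. Since $1+100z\le102z$,
$$\mathbb EM(100\rho)\le y+1/\mu\le1+(\ell+\ln51)/\mu\le1+5\ell/\mu\le11w.\qquad\square$$

**THEOREM 3.** *Let $1\le\rho<\infty$, $\varepsilon\in(0,1/4)$ and $N=\lceil\alpha/\rho\rceil$. There is an $\alpha'=O(\alpha+\rho\ln(1/\varepsilon))$, with an absolute implied constant, such that for all login probabilities and all $S$, the mixed proxy satisfies*
$$\underline\Phi_\rho(S,\alpha)\le\Psi(S,N+\tfrac12)\qquad\text{and}\qquad(1-\varepsilon)\,\Psi(S,N+\tfrac12)\le\underline\Phi_\rho(S,\alpha').$$

PROOF. Condition on $g$. Let $g'$ consist of the live edges that enter regular users. Let $T(A)$ be the set of nodes at $w$-distance less than $19\rho$ from $A$ in $g'$.

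*A barrier for regular users.* We first show that, for any $A$, the regular users can be given their correct laws so that the cascade from $A$ in $g'$ stays within $T(A)$ for one epoch. Apply Lemma 4 in $g'$ with $\varphi(x)=x-\xi$, where $\xi$ is uniform on $\{0,\dots,18\rho-1\}$.

Since $w_v\le\rho+1$, user $v$ is constrained only when $|a(v)-\xi|<\rho$. In that case draw its logins from $Q_{a(v)-\xi}$, taking $b=\rho$ in Lemma 3. By Lemma 5, these cases contribute a measure at most
$$\frac1{18\rho}\cdot6\,(2\rho+\rho)\,P=P.$$
For the other values of $\xi$, use the normalized remainder of $P$. Users in $A$ or unreachable from $A$ again receive $P$. Lemma 4 bounds the distance of every influenced user by $\rho+\xi<19\rho$, as required.

*First inequality.* Let $A$ be the set influenced at the start of epoch $i$, and draw $U_i$. A rare user in $\Gamma(T(A))$ logs in at least once during the epoch exactly when $U_i\le q_v$. Any other rare user does so exactly when $U_i>1-q_v$. In either case we draw the logins from $P$ conditioned on the chosen outcome, so the law of each rare user is correct. Put
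$$A'=T(A)\cup\{v\in\Gamma(T(A)):v\text{ rare},\ U_i\le q_v\}.$$

- If $U_i>1/2$, use the barrier for $A$. No rare out-neighbor of $T(A)$ logs in, so the cascade stays in $T(A)$.
- If $U_i\le1/2$, use the barrier for $A'$. Every rare user who logs in belongs to $A'$, so the cascade stays in $T(A')$.

Regular users have the correct laws given $U_i$, so the process has horizon $\rho$.

Run the proxy with the same variables $U_i$. Suppose it has influenced $A$ by time $i-\frac12$. Then it influences $T(A)$ strictly before time $i$, the set $A'$ by time $i$, and $T(A')$ by time $i+\frac12$. Induction over $N$ epochs proves the first inequality.

*Second inequality.* Let $\Sigma$ be the set of pairs joined in $g'$ by a path of $w$-weight at most $4\rho$. Let $\Pi(U)$ be the set of live edges entering rare users $v$ with $U\le q_v$.

Each $w_v$ is at most $2\rho$. Hence a path in $g'$ of weight at most $38\rho j$ splits greedily into at most $19j$ pieces of weight at most $4\rho$. Apply this to the stretches before, between and after the rare users on an influence path of the proxy. It follows that every node influenced by time $N+\frac12$ is reached by running
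$$\Sigma^{19},\ \Pi(U_1),\ \Sigma^{19},\ \dots,\ \Pi(U_N),\ \Sigma^{19},\tag{5}$$
where $\Sigma^{19}$ denotes 19 copies of $\Sigma$. This sequence has fewer than $20(N+1)$ terms.

Now take any process of horizon $\rho$. Divide time into $N'=\lceil160(N+1)+32\ln(1/\varepsilon)\rceil$ rounds, each a pause of $\rho$ steps followed by $100\rho$ work steps. Let $X_i$ contain $(u,v)$ if the work steps of round $i$ would carry the news from $u$ to $v$. Running $X$ reaches only nodes that the real cascade reaches.

Condition on the earlier rounds. By Definition 1, each user's logins after the pause keep their law. A pair in $\Sigma$ then lies in $X_i$ with probability at least $1/2$. Indeed, the longest waits along its path have expected sum at most $44\rho$ by Lemma 5, so Markov's inequality and the crossing rule apply. A live edge into a rare user $v$ lies in $X_i$ with probability at least $q_v$.

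Independently for each $i$, let $Y_i$ be $\Sigma$ with probability $1/4$, be $\Pi(U)$ for a fresh uniform $U$ with probability $1/4$, and be empty otherwise. If $B$ meets $\Sigma$, then $Y_i$ meets $B$ with probability at most $1/2$. If not, this probability is at most the largest $q_v$ over live edges of $B$ entering rare users, and is zero if there are none. The hypothesis of Lemma 1 therefore holds.

Match the terms of (5) greedily against $Y$, looking only at whether a term has type $\Sigma$ or $\Pi$. Each round matches the next term with probability $1/4$. By a Chernoff bound, all terms are matched with probability at least $1-e^{-N'/32}\ge1-\varepsilon$. Given the types, the matched uniforms are still i.i.d. The second inequality follows with $\alpha'=101\rho N'$. □

### 4.5 Generation of RR Sets

Choose a root $r$ with probability $f_r/F$, and sample $g$ and the clock. The RR set $R$ consists of the nodes that, as sole seeds, would influence $r$ by time $x$ in the proxy. Influence times are minima over paths, so
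$$\Pr[S\cap R\ne\emptyset]=\Psi(S,x)/F.\tag{6}$$

We generate $R$ by sweeping time downward, as in Dijkstra's algorithm. A label $y$ at $v$ means that it suffices to influence $v$ by time $y$. The label $t^-$ means strictly before $t$. The root starts with label $x$, and the sweep stops below time 0.

When the sweep first reaches a label $y$ of $v$, we add $v$ to $R$ and sample its incoming edges. If $v$ is timed, its live in-neighbors receive the label $y-\omega_v$. If $v$ is clocked, it enters a waiting heap ordered by $q_v$. It leaves at the largest integer $t\in[1,y]$ with $U_t\le q_v$, if there is one, and its live in-neighbors then receive the label $t^-$.

We need not draw every $U_t$. Let $q^*$ be the largest threshold in the waiting heap. One geometric variable locates the next unswept integer $t$ with $U_t\le q^*$.

- If the largest pending label $y$ is at least $t$, we process it and discard the draw. This leaves the clock values at integers up to $y$ unconditioned.
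- Otherwise, provided $t\ge1$, we draw $U_t$ uniformly from $[0,q^*]$ and release all waiting users with $q_v\ge U_t$. At least one user is released.

Every iteration processes a label or releases a user. With unit-cost real arithmetic and random draws, the cost of $R$ is
$$O\Big(\log n\sum_{v\in R}\big(1+\mathrm{indeg}(v)\big)\Big).\tag{7}$$

### 4.6 Estimation of θ and Time Complexity

**LEMMA 6.** *With probability at least $1-1/n$, Algorithm 1 returns a set $\hat S$ with $\Psi(\hat S,x)\ge(1-1/e-\varepsilon)\max_{|S|=k}\Psi(S,x)$. Its expected running time is $O(k(m+n)\log^2n/\varepsilon^2)$.*

PROOF. Let $\pi_1=\max_v\Pr[v\in R]$, and let $\pi^*\ge\pi_1$ be the maximum of (6) over sets of size $k$. Waiting for a node that attains $\pi_1$ shows $\mathbb EN_0\le c/\pi_1$. For $j=\lfloor c/(6\pi_1)\rfloor$,
$$\Pr[N_0\le j]\le n\binom jc\pi_1^c\le n(e/6)^c\le\frac1{2n}.$$

If $N_0>j$, then $\theta\pi^*\ge12\varepsilon^{-2}\ln(4n^{k+1})$. By Chernoff and union bounds, the fresh samples then estimate (6) within $\varepsilon\pi^*/2$ for all sets of size $k$, except with probability $1/(2n)$. The $(1-1/e)$ guarantee of greedy coverage [13] gives the first claim.

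By (7), an RR set has expected cost $O((m+n)\pi_1\log n)$. The expected number of sets is $O(k\log n/(\varepsilon^2\pi_1))$, so Wald's identity bounds the sampling time. Greedy selection takes time linear in the total size of the sets, plus $O(kn)$. □

**THEOREM 4.** *Let $\varepsilon\in(0,1/4)$. In expected time $O(k(m+n)\log^2n/\varepsilon^2)$, and with probability at least $1-1/n$, Robust-Target returns $k$ seeds $\hat S$ with*
$$\underline\Phi_\rho(\hat S,\alpha')\ge(1-1/e-2\varepsilon)\max_{|S|=k}\underline\Phi_\rho(S,\alpha),$$
*where:*

*(a) $\alpha'=\alpha$ if $\rho=0$;*

*(b) $\alpha'=\lceil(1+5\varepsilon)\alpha\rceil$ under the hypotheses of Theorem 2, which allow $\rho=\infty$;*

*(c) $\alpha'=O(\alpha+\rho\ln(1/\varepsilon))$ for arbitrary login probabilities and $1\le\rho<\infty$.*

PROOF. By Lemma 6, it suffices to have, for all $S$,
$$\underline\Phi_\rho(S,\alpha)\le\Psi(S,x)\qquad\text{and}\qquad(1-\varepsilon)\Psi(S,x)\le\underline\Phi_\rho(S,\alpha').$$
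Theorem 1 gives this for (a) with $x=\alpha$. Theorem 3 gives it for (c) with $x=N+\frac12$.

For (b), take $x=(1+\varepsilon)\alpha$. The first inequality is Theorem 2. For the second, apply Theorem 2 at the deadline $\alpha'\le3\alpha$. By (3), $\ln3\le\varepsilon\ln\Lambda$, so the delays for $\alpha'$ are at most $1+\varepsilon$ times those for $\alpha$. The claim follows because $(1-\varepsilon)\alpha'/(1+\varepsilon)\ge x$. □

## 5. EXTREMAL NETWORKS

We report no experiments. Instead we examine the bounds on four families of networks in which every edge transmits.

**The cost of assuming independence.** Replace 100 by $j\ge2$ in the example of Section 1, so that $n=4j+1$. The seed $a$ remains the unique optimum under independence, since $2(1-(1-1/j)^j)>1$. At horizon 0 it guarantees 2 registrations, while a relay guarantees $j$. Solving the independent model exactly can thus lose a factor $\Omega(n)$.

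**The constant $e/(e-1)$.** Place $\ell$ layers of $j$ users between a seed and an always-online target, with all edges between consecutive layers. Give the layer users login probability $1/j$. If one uniformly random user per layer is online at each step, the process has horizon 0 and reaches the target at time $\ell+1$. Under independence, each layer takes a geometric time with success probability $1-(1-1/j)^j$. The ratio of the two arrival times tends to $e/(e-1)$ in probability as $j,\ell\to\infty$. The constant in Theorem 1 is therefore optimal.

**The cost of forecasting.** Seed the first node of a directed chain of more than $\alpha$ users, all with $\lambda_v=1/2$ and $f_v=1$. Every process of horizon 0 advances with conditional probability $1/2$ per step and yields exactly $1+\alpha/2$ expected registrations. By Theorem 2, the worst case with unrestricted horizon is $(1+o(1))\alpha/\log_2\alpha$. Each user's logins are fair coin tosses in both cases.

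**The ratio $1-1/e$.** Take a bipartite graph from sets to their elements, with all $\lambda_v=1$. Let $f_v$ be 1 on elements and 0 on sets. For every horizon and every positive deadline, the problem is maximum coverage, which is NP-hard to approximate within any constant above $1-1/e$ [5]. The ratio in Theorem 4 is thus optimal on general instances unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even with a longer deadline.

## 6. CONCLUSIONS

We have studied what the login model guarantees once independence between users is removed. If individual logins cannot be forecast, the organizer should plan for synchronized users. If users log in often and can be forecast far ahead, the organizer should plan for their longest absences. A mixture of these models handles all instances with a constant-factor longer deadline, plus $O(\rho\log(1/\varepsilon))$ steps.

Three limitations remain. The threshold $\Lambda$ and the constant in Theorem 3 are large, and we have not optimized them. We do not know whether a longer deadline is necessary when $\rho>0$. Finally, the processes built in Theorems 2 and 3 depend on the live graph. If logins must be jointly independent of a random live graph, Theorem 1 and all our lower bounds on the spread still hold, but we have not determined the worst case for $\rho>0$.
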